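\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tunif}{t_{\mathrm{unif}}}

\begin{document}

\title{Speed of the split--join Markov chain for dense and sparse acyclic digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random directed acyclic graph (DAG) can be generated by first drawing the sizes of its layers. Kuipers and Moffa proposed to draw them with a Markov chain which splits and joins layers, both for uniform DAGs and for DAGs with weighted arcs or few parents. Here we ask how the speed of this chain depends on the sparsity of the graphs. For $n$ nodes and an arc probability $p$ of order at least $1/n$, we prove that its relaxation time is of order $n\exp(\Theta(1/p))$. For uniform DAGs, $\Theta(n^2)$ steps are necessary and sufficient to give every graph its correct probability up to a fixed relative error, compared with the earlier heuristic estimate $O(n^3\log n)$. For sparse DAGs, convergence takes polynomial time exactly when $1/p=O(\log n)$. The obstruction is already present at a typical starting point, from which the number of sources does not change for $\exp(\Omega(1/p))$ steps, however the splits and joins are proposed. Finally, any fixed limit on the number of parents makes the relaxation time $\exp(\Theta(n))$.
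\end{abstract}

\section{Introduction}

Random directed acyclic graphs (DAGs) serve as test cases for algorithms which learn Bayesian networks, and as priors on the network structure. A DAG can be taken apart by deleting its outpoints, the nodes without parents, then the outpoints of what remains, and so on. The sizes of these layers form an ordered partition of the number of nodes $n$. The enumeration of \citet{R77} gives the number of DAGs with each partition, and once a partition has been drawn with the right probability the arcs are easy to fill in.

\citet{KM15} used this structure in two ways. One is an exact recursive sampler, since improved by \citet{TVK19} and \citet{GGP26}. The other is a `hybrid' Markov chain which, instead of adding and deleting arcs like the chain of \citet{MDB01}, splits a layer or joins two adjacent ones. From its eigenvalues for $n\le5$ they estimated that it needs $O(n^3\log n)$ steps for uniform DAGs. They also recommended it for limiting the number of parents and for weighting the arcs with a probability $p$, noting that applications often call for $p$ of order $1/n$. Splitting and joining later became the basic move of partition MCMC \citep{KM17}.

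Rigorous mixing results are available for other chains on graphical models \citep{BT17,ZC21}, and the layers themselves have been studied in some detail. \citet{M89} described their number in a uniform DAG, and \citet{SS22} used the regeneration which occurs at layers of size one. For sparse DAGs, \citet{JES25} showed that the first two layers are large, with lower bounds of order $1/p$ up to logarithmic factors. We know of no rigorous analysis of the hybrid chain, however, and it does not seem to have been asked whether the chain remains efficient as the graphs become sparse.

In this work we determine its speed in all three settings for which it was proposed. For weighted DAGs the relaxation time is of order $n\exp(\Theta(1/p))$. For uniform DAGs the chain is faster than was estimated, and meets the convergence criterion of \citet{KM15} after $\Theta(n^2)$ steps. For $p$ of order $1/n$, or with a bounded number of parents, it is exponentially slow. The main difficulty in the upper bounds is that the interaction between layers is unbounded in both range and strength. We overcome it with a procedure which creates a layer of size one at any prescribed place, at a cost independent of $n$.

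\section{Acyclic digraphs and partitions}

We write a partition as $x=[k_1,\ldots,k_I]$, where $k_1$ is the number of outpoints. This is the reverse of the order in \citet{KM15}. Numbering the nodes layer by layer identifies $x$ with a division of $\{1,\ldots,n\}$ into consecutive intervals, which we call blocks. A block of size one is a singleton. Each of the $n-1$ gaps between consecutive nodes either carries a cut or does not.

In the weighted model a labelled DAG with $l$ arcs has probability proportional to $(p/q)^l$, where $q=1-p$. The case $p=1/2$ is uniform. In the restricted model the DAG is uniform among those in which each node has at most $K$ parents. The total weight of the parent sets whose largest member is $j$ is, respectively,
\begin{equation}\label{g}
g_j=pq^{-j}\qquad\text{and}\qquad g_j=\sum_{d=0}^{K-1}\binom{j-1}{d}.
\end{equation}
A node lies in layer $i+1$ exactly when its largest parent lies in layer $i$. In both models the partition therefore has distribution
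\begin{equation}\label{pi}
\pi(x)\propto\frac1{k_1!}\prod_{i=1}^{I-1}\frac1{k_{i+1}!}\Bigl(\sum_{j\in\text{block }i}g_j\Bigr)^{k_{i+1}}.
\end{equation}
Until Section~\ref{sec:parents} we work with the weighted model. Summing the geometric series shows that $\pi$ is then proportional to
\begin{equation}\label{W}
W(x)=\prod_{i=1}^{I}\frac{q^{\binom{k_i}2}\,(1-q^{k_{i-1}})^{k_i}}{k_i!},\qquad k_0=\infty,\quad q^\infty=0.
\end{equation}

\section{The hybrid Markov chain}\label{sec:chain}

A step of the chain picks $j$ uniformly from $\{1,\ldots,n\}$ and stays still if $j=n$. Otherwise it proposes to insert or remove the cut after node $j$, and accepts the resulting partition $y$ with probability $\min(1,\pi(y)/\pi(x))$. We call such a pair $\{x,y\}$ a move.

Let $T$ be the transition matrix, $\lambda_2$ its second largest eigenvalue and $\trel=1/(1-\lambda_2)$ the relaxation time. By the variational formula for $\lambda_2$, the ratio $\trel/n$ is the least $\gamma$ such that, for all functions $f$,
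\begin{equation}\label{poincare}
\Var_\pi f\le\gamma\,\Dir(f),\qquad
\Dir(f)=\sum_{\text{moves }\{x,y\}}\min(\pi(x),\pi(y))\,(f(x)-f(y))^2.
\end{equation}
Taking for $f$ the indicator of a cut in the first gap shows that $\trel\ge n/2$. The chain stays still with probability at least $1/n$, so no eigenvalue lies below $-1+2/n$. Hence $\lambda_2$ is also the second largest eigenvalue in modulus.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$, and for each $\theta\in(0,1]$ a constant $c>0$, such that for all $n\ge2$ and $\theta/n\le p<1$
\[
c\,n\,e^{c/p}\le\trel\le n\,e^{C/p}.
\]
The upper bound holds for all $0<p<1$.
\end{theorem}

\citet{KM15} measure convergence by the rate $\alpha=-(n-1)\log\lambda_2$. For $p=1/2$ they found the values $1.386$, $0.962$, $0.872$, $0.811$ for $n=2,\ldots,5$, and allowed for a decay like $1/\log n$. Theorem~\ref{thm:main} shows that $\alpha$ stays bounded away from zero. The upper bound is proved in Section~\ref{sec:upper} and Appendix~\ref{app:bisect}, and the lower bound in Section~\ref{sec:sparse}.

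\section{Speed of convergence}\label{sec:upper}

\subsection{Boundary values}

To condition on parts of a partition we enlarge the model slightly. For $a\in\{1,2,\ldots,\infty\}$ and $b\in\{0,1\}$, let $\pi_n^{a,b}$ be proportional to $(1-q^{k_I})^bW(x)$, with $k_0=a$ in \eqref{W}. The original distribution is $\pi_n^{\infty,0}$. Let $A_s$ be the event that $\{s\}$ is a block. The product form gives two Markov properties.
\begin{enumerate}
\item[(M1)] Given the first few blocks, the last of which has size $a'$ and ends at node $j$, the rest has distribution $\pi_{n-j}^{a',b}$.
\item[(M2)] Given $A_s$, the parts to the left and right of $s$ are independent, with distributions $\pi_{s-1}^{a,1}$ and $\pi_{n-s}^{1,b}$.
\end{enumerate}
In this section and Appendix~\ref{app:bisect}, $\pi$ is any of the $\pi_n^{a,b}$. We write $\gamma_n$ for the least constant such that \eqref{poincare} holds for all $a$ and $b$.

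Suppose that a block of size $k$ lies between blocks of sizes $a'$ and $b'$, where the boundary values are used at the two ends. Splitting it into pieces of sizes $u$ and $v$, in that order, multiplies the probability by
\[
R=\binom ku q^{-uv}\left(\frac{1-q^u}{1-q^{a'}}\right)^{v}\left(\frac{1-q^v}{1-q^k}\right)^{b'}.
\]
Call the split balanced if $u,v\ge k/3$. A block of size $k\ge2$ has at least $k/4$ balanced splits. We use the inequalities
\[
q\le e^{-p},\qquad 1-q^u\ge\frac{pu}{1+pu},\qquad \log(1+t)\le\sqrt t,\qquad \frac{1-q^v}{1-q^k}\ge\frac vk .
\]
For a balanced split with $b'\le2k$ they give $\log R\ge\frac29pk^2-\sqrt{3k/p}-3k$. With $B=40/p$, such a split therefore satisfies
\begin{equation}\label{R}
\log R\ge
\begin{cases}
5k,&k>B,\\
5k-9\sqrt{kB},&k\le B.
\end{cases}
\end{equation}

\subsection{Refining a partition}

A singleton directly in front of a large block is very unlikely. To create a singleton we therefore let the block sizes decrease geometrically towards it.

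A splitting rule is a choice of one balanced split for every interval of at least two nodes. Fix a rule and a target $J=\{s\}$ or $J=\{s,s+1\}$. Call a block long if its size is at least $2$ and exceeds its distance from $J$, the distance being $0$ if the block meets $J$. If a partition $z$ has a long block, let $z^+$ be obtained by splitting the largest one according to the rule, taking the leftmost in case of ties.

Iterating from $x$ gives a path of moves. It ends at a partition $\varphi_Jx$ in which the nodes of $J$ are singletons. We write $\varphi_s$ for $\varphi_{\{s\}}$. For example, with $J=\{1\}$ and splits at the midpoint,
\[
[12]\to[6,6]\to[3,3,6]\to[1,2,3,6]\to[1,1,1,3,6].
\]

\begin{lemma}\label{lem:refine}
Let $X$ have distribution $\pi$ and put $\Lambda=48e^{309B}$. For every rule, target $J$, node $s$ and function $f$:
\begin{enumerate}
\item[(i)] $\Pr(\varphi_JX=z)\le\Lambda\pi(z)$ for all $z$, and hence $\pi(A_s)\ge1/\Lambda$;
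\item[(ii)] the size $k(s)$ of the block of $X$ containing $s$ satisfies $\E e^{k(s)}\le\Lambda$;
\item[(iii)] $\E(f(X)-f(\varphi_JX))^2\le\Lambda\Dir(f)$.
\end{enumerate}
If the rule is chosen uniformly at random, independently of $X$, then
\begin{enumerate}
\item[(iv)] $\sum_{s=1}^n\E(f(X)-f(\varphi_sX))^2\le\Lambda\Dir(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the moment at which a block of size $k$ is split. If the next block is long, its size is at most $k$. Otherwise its size is $1$ or at most its distance from $J$, and this distance is less than $2k$. Thus \eqref{R} applies to every split on the path.

A long block of size $k$ lies entirely within distance $2k-2$ of $J$. The blocks split along a path which have sizes in $(h,3h/2]$ are disjoint, since their pieces have size at most $h$. They lie in a set of fewer than $6h$ nodes, so there are fewer than $6$ of them. The negative terms in \eqref{R} therefore total at most
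\[
9\cdot6B\sum_{i\ge0}(2/3)^{i/2}\le300B
\]
along the path. Write $x\to z$ if the path from $x$ visits $z$, allowing $z=x$. Let $D(x,z)$ be the sum of the sizes of the blocks split before $z$ is reached. We have shown that $\pi(x)\le e^{300B-5D(x,z)}\pi(z)$.

If $D(x,z)=D$, then $x$ and $z$ differ only in a set of at most $4D$ gaps determined by $J$ and $D$. Given $z$ and $D$ there are thus at most $2^{4D}\le e^{3D}$ choices of $x$. Summing over $D\ge0$,
\begin{equation}\label{key}
\sum_{x:\,x\to z}\pi(x)e^{D(x,z)}\le2e^{300B}\pi(z).
\end{equation}
This gives (i). Since $k(s)\le1+D(x,\varphi_sx)$, summing \eqref{key} over $z$ gives (ii).

Along a path $D$ starts at $0$ and grows by at least $2$ per step, so the sum of $e^{-D}$ over the path is at most $2$. By the Cauchy--Schwarz inequality,
\[
(f(x)-f(\varphi_Jx))^2\le2\sum_{z:\,x\to z,\ z\ne\varphi_Jx}e^{D(x,z)}(f(z)-f(z^+))^2 .
\]
We average over $x$ using \eqref{key}. Since $\pi(z^+)\ge e^{-9B}\pi(z)$ by \eqref{R}, we obtain
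\[
\E(f(X)-f(\varphi_JX))^2\le4e^{309B}\sum_z\min(\pi(z),\pi(z^+))\,(f(z)-f(z^+))^2,
\]
where $z$ runs over the partitions with a long block. This gives (iii).

Finally, a move which splits a block of size $k$ can equal $\{z,z^+\}$ for at most $3k$ targets $\{s\}$. For each of them it does so with probability at most $4/k$ under the random rule. Summing the last display over $s$ and averaging over the rule thus costs a factor $12$, which gives (iv).
\end{proof}

\subsection{A polynomial bound}

We now connect two partitions by sweeping a singleton from left to right, in the spirit of the canonical paths of \citet{JS89}. Fix a rule and let $X$ and $Y$ be independent samples from $\pi$. Let $H_s\in A_s$ agree with $\varphi_sY$ to the left of $s$ and with $\varphi_sX$ to the right. By Lemma~\ref{lem:refine}(i), the distribution of $\varphi_sX$ is at most $\Lambda\pi(A_s)\,\pi(\,\cdot\mid A_s)$. By (M2), that of $H_s$ is then at most
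\[
\Lambda^2\pi(A_s)^2\,\pi(\,\cdot\mid A_s)\le\Lambda^2\pi .
\]

The outcome of a refinement is determined block by block and does not depend on the order of the splits. For $J=\{s,s+1\}$, a block which is long for $\{s\}$ or $\{s+1\}$ is long for $J$, so $\varphi_J\varphi_s=\varphi_J\varphi_{s+1}=\varphi_J$. It follows that $\varphi_JH_s=\varphi_JH_{s+1}$, since both agree with $\varphi_JY$ up to $s$ and with $\varphi_JX$ from $s+1$ on. Also $H_1=\varphi_1X$ and $H_n=\varphi_nY$.

Hence $f(X)-f(Y)$ is a sum of $2n$ differences, each with second moment at most $\Lambda^3\Dir(f)$ by Lemma~\ref{lem:refine}(iii). As $\Var f=\frac12\E(f(X)-f(Y))^2$, we find
\begin{equation}\label{crude}
\gamma_n\le2n^2\Lambda^3 .
\end{equation}
Appendix~\ref{app:bisect} uses \eqref{crude} as the base of an induction to show that $\gamma_n\le\Lambda^{24}$ for all $n$. Since $\log\Lambda=O(1/p)$, this is the upper bound in Theorem~\ref{thm:main}.

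\section{Convergence on the scale of a single DAG}

\citet{KM15} ask that every DAG should have nearly its correct probability in the relative sense. The DAG is drawn exactly once the partition is given, so its relative error is that of its partition. Accordingly, let $\tunif$ be the least $t$ such that $|T^t(x,y)/\pi(y)-1|\le1/2$ for all $x$ and $y$.

\begin{theorem}\label{thm:unif}
For fixed $p$, and in particular for uniform DAGs, $\tunif=\Theta(n^2)$, and relative error $\epsilon$ is reached after $O(n^2+n\log(1/\epsilon))$ steps. There is an absolute constant $C$ such that $\tunif\le n^2e^{C/p}$ for all $p\le1/2$.
\end{theorem}

The relaxation time alone gives only $O(n^3)$, because the empty DAG has probability $e^{-\Theta(n^2)}$. The improvement comes from the fact that large blocks break up quickly. We exploit it by an argument of Nash type, as in \citet{GMT06}.

\begin{proof}
We first show that for every $M>0$ and every $f$,
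\begin{equation}\label{large}
\E\Bigl[f^2\sum_ik_i\min(k_i,M)\Bigr]\le16M\Dir(f)+(B+1)n\,\E f^2 .
\end{equation}
Blocks of size at most $B$ contribute at most $Bn$ to the inner sum. Call a block of size $k>B$ free if it is the last block or the next one has size at most $2k$. A block larger than $B$ which is not free is followed by a block whose term in the sum is at least twice as large. The blocks larger than $B$ therefore contribute at most twice as much as the free ones.

For a free block of $x$ of size $k$, summing over its balanced splits $z$ gives
\[
kf(x)^2\le8\sum_z\bigl[(f(x)-f(z))^2+f(z)^2\bigr],
\]
and $\pi(x)\le e^{-5k}\pi(z)$ by \eqref{R}. Multiply by $2\min(k,M)\pi(x)$ and sum over all $x$ and their free blocks. Each $z$ arises at most $n$ times and $16ke^{-5k}\le1$, so \eqref{large} follows.

Let $V(x)=\sum_ik_i^2$, so that $n\le V\le n^2$. From $(pq/e)^{V}\le W\le1$ we get $\pi\ge e^{-\kappa V}$ with $\kappa=\log(2e/(pq))$. Let $w\ge w_*=2(B+1)n$ and take $M=\sqrt w$. Where $V\ge w$, the inner sum in \eqref{large} is at least $w$. The remaining partitions contribute at most $e^{\kappa w}(\E|f|)^2$ to $\E f^2$. Together these facts give
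\begin{equation}\label{nash}
\E f^2\le\frac{32}{\sqrt w}\,\Dir(f)+2e^{\kappa w}(\E|f|)^2 .
\end{equation}

Let $\tilde T=(\mathrm{Id}+T)/2$ and $f_t=\tilde T^t(x,\cdot)/\pi(\cdot)$, so that $\E|f_t|=1$. The eigenvalues of $\tilde T$ lie in $[0,1]$, which implies $\E f_{t+1}^2\le\E f_t^2-\Dir(f_t)/(2n)$. Define $w_t$ by $\E f_t^2=4e^{\kappa w_t}$. This sequence is nonincreasing and $w_0\le n^2$. As long as $w_t\ge w_*$, \eqref{nash} gives $\Dir(f_t)\ge\sqrt{w_t}\,\E f_t^2/64$, and therefore
\[
w_{t+1}\le w_t-\frac{\sqrt{w_t}}{128\kappa n}.
\]
So $\sqrt{w_t}$ drops by at least $1/(256\kappa n)$ per step until $w_t<w_*$, which happens by the time $t_1=\lceil256\kappa n^2\rceil$.

The return probabilities $T^{2j}(x,x)$ are nonincreasing in $j$, so the binomial expansion of $\tilde T^{2t_1}$ gives
\[
T^{2t_1}(x,x)\le2\tilde T^{2t_1}(x,x)=2\pi(x)\,\E f_{t_1}^2\le8e^{\kappa w_*}\pi(x).
\]
By the spectral decomposition and the Cauchy--Schwarz inequality,
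\[
\left|\frac{T^{2t_1+t}(x,y)}{\pi(y)}-1\right|\le8\exp(\kappa w_*-t/\trel).
\]
All the upper bounds now follow from $\trel\le ne^{C/p}$.

For the lower bound let $m=\lfloor n/2\rfloor$ and $A=\{k_1=m\}$. The chain can leave $A$ only by picking one of the first $m$ gaps, so $T^t(x,A)\ge2^{-t}$ for $x\in A$. Comparison with $[1,\ldots,1]$ gives $\pi(A)\le(2/p)^nq^{\binom m2}$. For fixed $p$, the inequality $T^t(x,A)\le\frac32\pi(A)$ therefore requires $t=\Omega(n^2)$.
\end{proof}

\section{Sparse DAGs}\label{sec:sparse}

For small $p$ the first two layers are both large. A split or join which changes the number of outpoints turns the first cut into the second or the second into the first. We show that the typical positions of these two cuts are far apart.

\begin{theorem}\label{thm:freeze}
For each $\theta\in(0,1]$ there are $c,p_0>0$ such that the following holds for $\theta/n\le p\le p_0$. Let $X_0,X_1,\ldots$ be random partitions, each with distribution $\pi$, such that consecutive ones differ by at most one split or join. Then the probability that $k_1$ changes during the first $t$ steps is at most $te^{-c/p}$.
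\end{theorem}

\begin{proof}
Constants may depend on $\theta$, and $p$ is taken sufficiently small. We put $k_2=0$ if there is only one block. Let $\rho_k=\pi(k_1=k)$ and let $\mu$ be a value of $k$ maximising $\rho_k$. Appendix~\ref{app:outpoints} shows that
\begin{equation}\label{conc}
\mu\ge\frac{\theta}{5p},\qquad \rho_{\mu\pm r}\le\exp\Bigl(-\frac{r(r-1)}{2(\mu+r)}\Bigr)\quad(r\ge1).
\end{equation}
Choose $C_1$ with $\Lambda^2\le e^{C_1/p}$. By Lemma~\ref{lem:refine}(ii), $k_1\le C_1/p$ with probability at least $1/2$. Hence $\rho_\mu\ge p/(2C_1)$, and then $\rho_\mu e^\mu\le\Lambda$ gives $\mu=O(1/p)$. For any fixed $\delta>0$, \eqref{conc} now shows that $|k_1-\mu|>\delta/p$ has probability $e^{-\Omega(1/p)}$.

Next we bound the second layer from below. Replacing $k_1,k_2$ by $k_1-1,k_2+1$ multiplies $W$ by
\[
\frac{k_1}{k_2+1}\,q^{k_2-k_1+1}\,(1-q^{k_1-1})
\left(\frac{1-q^{k_1-1}}{1-q^{k_1}}\right)^{k_2}
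\left(\frac{1-q^{k_2+1}}{1-q^{k_2}}\right)^{k_3},
\]
where the last factor is absent if there is no third block. That factor is at least $1$, and the one before it is at least $(1-1/k_1)^{k_2}$. So there is $c_1>0$ such that the ratio is at least
\begin{equation}\label{transfer}
\frac{c_1}{p(k_2+1)}\qquad\text{whenever } k_1\ge\frac\theta{10p}\text{ and } k_2\le\frac{C_1}p .
\end{equation}
Take $\delta=\min(\theta/20,c_1/6)$. Starting from a partition with $|k_1-\mu|\le\delta/p$ and $k_2\le2\delta/p$, we can make this replacement $\lfloor\delta/p\rfloor$ times, at least doubling the weight each time. The resulting map is injective, so these partitions have total probability at most $2^{-\lfloor\delta/p\rfloor}$.

It follows that the set $\mathcal B$ of partitions which violate
\begin{equation}\label{typical}
k_1\le\mu+\delta/p<k_1+k_2
\end{equation}
has $\pi(\mathcal B)=e^{-\Omega(1/p)}$. In a move which changes $k_1$, the value of $k_1$ in one partition equals the value of $k_1+k_2$ in the other. They cannot both satisfy \eqref{typical}, so each step changes $k_1$ with probability at most $2\pi(\mathcal B)$.
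\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $\trel\ge n/2$, we may assume that $p$ is small. The hybrid chain can change $k_1$ only by picking one of the first $k_1$ gaps, and $\E k_1^2=O(p^{-2})$ by Lemma~\ref{lem:refine}(ii). By reversibility, the probability $\beta$ that a step from stationarity changes $k_1$ satisfies
\[
\beta\le\frac2n\,\E[k_11_{\mathcal B}]\le\frac2n\sqrt{\pi(\mathcal B)\,\E k_1^2}=\frac1n\,e^{-\Omega(1/p)}.
\]
Summing \eqref{poincare} over the indicators of the events $\{k_1=k\}$ gives
\[
1-\rho_\mu\le1-\sum_k\rho_k^2\le\beta\,\trel .
\]
It remains to bound $1-\rho_\mu$ below by a positive constant. Suppose $\rho_\mu\ge1/2$. By (M1) and Lemma~\ref{lem:refine}(ii), the event $\{k_1=\mu,\ k_2\le C_1/p\}$ has probability at least $1/4$. Then \eqref{transfer} gives $\rho_{\mu-1}\ge c_1/(4C_1+4)$, as required.
\end{proof}

The total variation mixing time lies between $(\trel-1)\log2$ and $\tunif$ \citep[Theorem~12.5 for the lower bound]{LP17}. Theorems~\ref{thm:main} and~\ref{thm:unif} therefore locate the threshold. For $\theta/n\le p\le1/2$, the chain converges in polynomial time, in either sense, if and only if $1/p=O(\log n)$.

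\section{Restricted number of parents}\label{sec:parents}

\begin{theorem}\label{thm:parents}
For every fixed $K\ge1$, the hybrid chain for DAGs with at most $K$ parents per node has $\trel=\exp(\Theta(n))$. The lower bound holds for every reversible chain with the same stationary distribution which moves by single splits and joins.
\end{theorem}

Constants in this section may depend on $K$.

\subsection{Comparison with a branching process}

Put $k_0=1$ and $g_j=1$ for $j\le0$. For a node $j$, let $\bar g(j)$ be the mean of $g$ over the block preceding that of $j$, with $\bar g(j)=1$ in the first block. Then \eqref{pi} can be written as $\pi=QF/\mathcal Z$, where $\mathcal Z$ is a normalising constant and
\[
Q(x)=e^{-k_I}\prod_{i=1}^Ie^{-k_{i-1}}\frac{k_{i-1}^{k_i}}{k_i!},\qquad
F(x)=\prod_{j=1}^n\frac{\bar g(j)}{g_j}.
\]
Here $Q(x)$ is the probability that a branching process with Poisson$(1)$ offspring has generation sizes $1,k_1,\ldots,k_I,0$. Since $g$ is nondecreasing, $F\le1$ and $\mathcal Z\le1$. For $k,l\ge1$ the quantity $l\log(l/k)-l+k$ lies between $(\sqrt l-\sqrt k)^2$ and $(l-k)^2/k$, so Stirling's bounds give
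\begin{equation}\label{poisson}
\frac{e^{-(l-k)^2/k}}{e\sqrt l}\le e^{-k}\frac{k^l}{l!}\le e^{-(\sqrt l-\sqrt k)^2}.
\end{equation}

\subsection{Lower bound}

Fix an integer $\ell\ge16$ and let $A$ be the set of partitions with a block of size at least $n/\ell^2$. We show that moves between $A$ and $A^c$ are exponentially less likely than either set. The $O$ terms below are uniform in $\ell$, and the $o$ terms refer to $n\to\infty$ with $\ell$ fixed.

Let $r=\lfloor n^{1/3}\rfloor$. Call a partition flat if all its blocks have size $r$, except that the last may have any size in $[r,2r)$. For the flat partition of $n$, \eqref{poisson} gives $Q=e^{-o(n)}$. Also $\bar g(j)\ge g_{j-4r}$, so by telescoping $F\ge g_n^{-4r}=e^{-o(n)}$. Thus $\mathcal Z$ and $\pi(A^c)$ are both $e^{-o(n)}$.

Choose $h\in[n/\ell^4,2n/\ell^4)$ such that $h/r$ is a power of $2$. Consider the partition consisting of a flat part followed by blocks of sizes
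\[
2r,\ 4r,\ 8r,\ \ldots,\ h,\quad 2^2h,\ 3^2h,\ \ldots,\ \ell^2h,\quad(\ell-1)^2h,\ \ldots,\ 2^2h,\ h .
\]
It belongs to $A$, and the displayed blocks contain at most $2\ell^3h\le4n/\ell$ nodes. In the lower bound of \eqref{poisson}, the doubling steps contribute at most $h$ to the exponent in total, and each later step at most $9h$. Hence $Q\ge\exp(-40n/\ell^3-o(n))$.

The flat part contributes $e^{-o(n)}$ to $F$ as before. The displayed blocks lie in the last quarter of the nodes and have size at most $2n/\ell^2$, while $\log(g_j/g_{j-1})=O(1/n)$ for $j\ge n/2$. Each of their nodes therefore contributes $\exp(-O(1/\ell^2))$. Altogether
\begin{equation}\label{piA}
\pi(A)\,\pi(A^c)\ge\exp(-O(n/\ell^3)-o(n)).
\end{equation}

Call a partition rough if $(\sqrt{k_i}-\sqrt{k_{i-1}})^2\ge n/(110\ell^2)$ for some $1\le i\le I$. A union bound in the branching process, over $i$ and the value of $k_i$, gives
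\[
\pi(\text{rough})\le\mathcal Z^{-1}n^2\exp(-n/(110\ell^2)).
\]
A move from $A$ to $A^c$ splits a block of size $k=k_i\ge n/\ell^2$ into pieces $u$ and $v$. With $a=k_{i-1}$,
\[
|\sqrt k-\sqrt a|+|\sqrt a-\sqrt u|+|\sqrt u-\sqrt v|\ge\sqrt k-\sqrt{\min(u,v)}\ge(1-2^{-1/2})\sqrt k .
\]
One of the three terms has square at least $k/110$, so the partition is rough either before or after the move. The stationary probability of such a move is thus at most $2\pi(\text{rough})$. Using the indicator of $A$ as a test function,
\[
\trel\ge\frac{\pi(A)\pi(A^c)}{2\pi(\text{rough})}\ge\exp\Bigl(\frac{n}{110\ell^2}-O(n/\ell^3)-o(n)\Bigr).
\]
A sufficiently large $\ell$ proves the lower bound.

\subsection{Upper bound}

From any $x$, repeatedly split a largest block at its midpoint until only singletons remain. We claim that every $z$ on this path has $\pi(z)\ge e^{-O(n)}\pi(x)$.

As $g_j$ is of order $j^{K-1}$ for $j\ge1$, the mean of $g$ over a block is within a constant factor of its value at the last node. Inserting cuts can only move the end of the block preceding $j$ to the right, so $F(z)\ge e^{-O(n)}F(x)$. With $\log_+=\max(\log,0)$, Stirling's bounds give
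\[
\log Q=-\sum_ik_i\log_+(k_i/k_{i-1})+O(n).
\]
If the latest block split had size $\tau$, then all blocks of $z$ have size at most $\tau$ and all new blocks have size at least $\tau/3$. A term of the sum for which block $i-1$ is new is thus at most $k_i\log3$. Any other term is at most the corresponding term for $x$. This proves the claim.

There are fewer than $2^n$ paths, each with fewer than $n$ moves. Hence
\[
\Var f\le\E\bigl(f-f([1,\ldots,1])\bigr)^2\le n2^ne^{O(n)}\Dir(f),
\]
which completes the proof of Theorem~\ref{thm:parents}.

\section{Conclusions}

For uniform DAGs the hybrid chain has relaxation time $\Theta(n)$. It reaches uniformity on the scale of a single graph in $\Theta(n^2)$ steps, the same order as the size of the adjacency matrix. Weighting the arcs costs a factor $\exp(\Theta(1/p))$ in the relaxation time, and bounding the number of parents makes it exponential in $n$. Exact methods such as that of \citet{TVK19} are therefore preferable for large sparse graphs.

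The slow convergence is due to the moves themselves, so tuning the proposal probabilities cannot remove it. Theorem~\ref{thm:freeze} also applies to chains on labelled partitions which target the weighted model by splitting, joining and permuting labels. It does not apply once single nodes can be transferred between layers, as in one of the additional moves of \citet{KM17}. It thus gives a reason to include such moves, although we have not proved that they suffice for polynomial convergence.

We have made no attempt to optimise the constants in the exponents. For fixed $p$ our bounds place the total variation mixing time only between orders $n$ and $n^2$, and we expect its true order to be $n\log n$.

\appendix

\section{Removing the dependence on the number of nodes}\label{app:bisect}

We prove that $\gamma_n\le\Lambda^{24}$. The scheme is the bisection method for spin systems \citep{M99}, with random dividing points as in \citet{CMRT08}. Two consequences of Lemma~\ref{lem:refine} are needed to make it work here.

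\subsection{Distant singletons are nearly independent}

For $s<s'$ we claim that
\begin{equation}\label{decor}
\left|\frac{\pi(A_s\cap A_{s'})}{\pi(A_s)\pi(A_{s'})}-1\right|\le\frac{2\Lambda^4}{s'-s}.
\end{equation}
We couple a sample from $\pi(\,\cdot\mid A_s)$ with a sample from $\pi$ by revealing their blocks from left to right. Initially the first is revealed up to node $s$ and the second not at all.

In each round, let $j$ be the largest node revealed in either sample, and stop if $j=n$. Otherwise continue the two samples independently until each covers node $j+1$. If both have the singleton $\{j+1\}$, stop and complete them identically, as (M1) allows.

By (M1) and Lemma~\ref{lem:refine}(i), each round ends in this way with conditional probability at least $\Lambda^{-2}$. By (M1) and Lemma~\ref{lem:refine}(ii), it increases $j$ by at most $2\Lambda$ in conditional expectation. The final value of $j-s$ therefore has mean at most $2\Lambda^3$. If the final $j$ is below $s'$, the samples agree on whether $A_{s'}$ occurs. Markov's inequality gives $|\pi(A_{s'}\mid A_s)-\pi(A_{s'})|\le2\Lambda^3/(s'-s)$, and dividing by $\pi(A_{s'})\ge1/\Lambda$ proves \eqref{decor}.

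\subsection{Intervals without singletons}

Let $Z$ be an interval of $L$ nodes and $G$ the event that it contains a singleton. We claim that
\begin{equation}\label{hardy}
\E[f^21_{G^c}]\le\frac{10\Lambda}L\bigl(\Dir(f)+\E f^2\bigr).
\end{equation}
In particular $\pi(G^c)\le10\Lambda/L$.

For $x\in G^c$ we have $f(x)^2\le2(f(x)-f(\varphi_sx))^2+2f(\varphi_sx)^2$. Average this over $s\in Z$ and a random rule. The first term contributes at most $2\Lambda\Dir(f)/L$ by Lemma~\ref{lem:refine}(iv).

A new singleton comes from a long block of size at most $3$, so it lies within distance $4$ of $s$. A given $z$ can therefore be of the form $\varphi_sx$ with $x\in G^c$ for at most $5$ nodes $s\in Z$. By Lemma~\ref{lem:refine}(i) the second term contributes at most $10\Lambda\,\E f^2/L$, which proves \eqref{hardy}.

\subsection{The induction}

Let $n\ge\Lambda^{10}$ and put
\[
L=\lfloor\sqrt n/4\rfloor,\qquad \eta=3\Lambda^4/L,\qquad \gamma'=\max_{m\le2n/3}\gamma_m .
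\]
Take $f$ with $\E f=0$ and $\E f^2=1$. The nodes in $(n/3,2n/3]$ contain $L$ disjoint intervals of $3L$ nodes each. Choose one whose internal gaps contribute at most $\Dir(f)/L$ to $\Dir(f)$. Let $Z$ and $Z'$ be its first and last $L$ nodes, and $G$ and $G'$ the events that they contain a singleton.

Divide $G$ into cells $U$ according to the leftmost singleton $s$ in $Z$ and the blocks to its left. Divide $G'$ into cells $U'$ according to the rightmost singleton $s'$ in $Z'$ and the blocks to its right. Let $\Pi f$ equal $\E(f\mid U)$ on each cell $U$ and vanish on $G^c$. Define $\Pi'f$ in the same way from the cells $U'$. Both $\Pi$ and $\Pi'$ are orthogonal projections in $L^2(\pi)$.

By (M2),
\[
\frac{\pi(U\cap U')}{\pi(U)\pi(U')}=\frac{\pi(A_s\cap A_{s'})}{\pi(A_s)\pi(A_{s'})},
\]
which is within $2\Lambda^4/L$ of $1$ by \eqref{decor}. Moreover $|\E\,\Pi f|=|\E[f1_{G^c}]|\le\sqrt{10\Lambda/L}$, and likewise for $\Pi'$. Therefore
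\[
\langle\Pi f,\Pi'f\rangle\le\frac{2\Lambda^4+10\Lambda}L\le\eta .
\]
The number $\sigma=\|\Pi f\|^2+\|\Pi'f\|^2=\langle f,\Pi f+\Pi'f\rangle$ satisfies $\sigma^2\le\|\Pi f+\Pi'f\|^2\le\sigma+2\eta$. Hence $\sigma\le1+2\eta$.

Now add the identity
\[
1=\|\Pi f\|^2+\sum_U\pi(U)\Var(f\mid U)+\E[f^21_{G^c}]
\]
to its counterpart for $\Pi'$. By (M2), each conditional variance concerns a system of at most $2n/3$ nodes, so \eqref{poincare} applies to it with the constant $\gamma'$. The cells $U$ use only gaps to the right of the first node of $Z$, and the cells $U'$ only gaps to the left of the last node of $Z'$. Only gaps inside the chosen interval can be used twice. With \eqref{hardy} we obtain
\[
2\le1+2\eta+\gamma'(1+1/L)\,\Dir(f)+\eta\,(\Dir(f)+1).
\]
Since $1/L\le\eta\le1/15$ and $L\ge\sqrt n/5$, this gives
\[
1+\gamma_n\le\frac{1+\eta}{1-3\eta}\,(1+\gamma')\le\Bigl(1+\frac{75\Lambda^4}{\sqrt n}\Bigr)(1+\gamma').
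\]
We iterate until the number of nodes falls below $\Lambda^{10}$. It shrinks by a factor of at least $3/2$ each time, so the product of the prefactors is at most $\exp\bigl(75\Lambda^{-1}\sum_{i\ge0}(2/3)^{i/2}\bigr)\le2$. By \eqref{crude}, $\gamma_n\le2(1+2\Lambda^{23})\le\Lambda^{24}$.

\section{Distribution of the number of outpoints}\label{app:outpoints}

Here we prove \eqref{conc}. For a vector $m=(m_0,\ldots,m_{n-1})$ of nonnegative integers write $N_j=m_0+\cdots+m_j$, and let
\[
\mathcal M=\{m:\ N_{n-1}=n,\ N_j\ge j+1\text{ for all }j\},\qquad
\omega(m)=\prod_j\frac{g_j^{m_j}}{m_j!},\quad g_0=1 .
\]
These inequalities are those of parking functions, which \citet{P15} used in a similar way to encode acyclic automata.

Expand \eqref{pi} by the multinomial theorem. The weight of a partition becomes the sum of $\omega(m)$ over the vectors with $m_0=k_1$ whose entries indexed by block $i$ add up to $k_{i+1}$, where $k_{I+1}=0$. With $S_i=k_1+\cdots+k_i$, this condition says that $S_{i+1}=N_{S_i}$ for $0\le i<I$. Such a vector lies in $\mathcal M$, because $N_j\ge S_{i+1}>j$ for $S_i\le j<S_{i+1}$. Conversely, the recursion assigns exactly one partition to each $m\in\mathcal M$. So $\rho_k$ is proportional to the sum of $\omega(m)$ over $m\in\mathcal M$ with $m_0=k$.

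\subsection{Location of the mode}

Let $e_i$ denote the unit vectors. If $m\in\mathcal M$ and $m_i\ge1$ with $i\ge1$, then $m'=m-e_i+e_0$ is in $\mathcal M$ and $m_i\,\omega(m)=g_i(m_0+1)\,\omega(m')$. Summing over $1\le i\le j$ and over $m$ with $m_0=k$ gives
\[
(j+1-k)\rho_k\le(q^{-j}-1)(k+1)\rho_{k+1}.
\]
Take $j=\lceil\theta/p\rceil-1\le n-1$, so that $q^{-j}\le4$ for $p\le1/2$. At $k=\mu$ we obtain $\theta/p-\mu\le3(\mu+1)$. Thus $\mu\ge\theta/(5p)$ once $p\le\theta/15$.

\subsection{Concentration}

A set $\mathcal M$ is called M-convex if, whenever $m,m'\in\mathcal M$ and $m_i>m_i'$, there is $j$ with $m_j<m_j'$ and $m-e_i+e_j\in\mathcal M$. Our set has this property. Take the least $j$ with $m_j<m_j'$. If $j<i$, no partial sum decreases. If $j>i$, the partial sums which decrease by one were strictly larger than those of $m'$.

We use three results of \citet[Theorems~3.10 and~2.10 and Example~2.26]{BH20} on Lorentzian polynomials.
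\begin{enumerate}
\item For an M-convex set $\mathcal M$, the polynomial $\sum_{m\in\mathcal M}\prod_jz_j^{m_j}/m_j!$ is Lorentzian.
\item A linear substitution with nonnegative coefficients preserves this property.
\item If $\sum_k\rho_ky_1^ky_2^{n-k}$ is Lorentzian, then $\rho_k/\binom nk$ is log-concave in $k$.
\end{enumerate}
The substitution $z_0=y_1$ and $z_j=g_jy_2$ for $j\ge1$ shows that the last conclusion holds for the distribution of $k_1$. Then $k!\rho_k$ is log-concave too, so $(k+1)\rho_{k+1}/\rho_k$ is nonincreasing for $1\le k\le n$. This ratio is at most $\mu+1$ at $k=\mu$, and at least $\mu$ at $k=\mu-1$ if $\mu\ge2$. For indices in the support it follows that
\[
\rho_{\mu+r}\le\prod_{i=0}^{r-1}\frac{\mu+1}{\mu+1+i},\qquad
\rho_{\mu-r}\le\prod_{i=0}^{r-1}\frac{\mu-i}{\mu}.
\]
The $i$th factor of either product is at most $\exp(-i/(\mu+r))$, which proves \eqref{conc}.

\end{document}
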